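# A Single Time Series Identifies Its Hidden Causal Ancestry under Independent Gaussian Autoregressive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In fields such as economics and neuroscience, a few time series are recorded while most of the variables that drive them stay hidden. Existing results recover hidden causal structure when it is reflected in several measured variables. We show that drifting mechanisms remove this requirement. Suppose that causal relations are instantaneous, that the noises are independent and light-tailed, and that all causal strengths and log noise variances follow independent stationary Gaussian first-order autoregressions with positive coefficients. Then the law of the observed series, even of one scalar series, determines the number of its hidden ancestors, every edge among them and the observed variables, and every parameter, up to the names and units of the hidden variables. The graph is arbitrary and may contain cycles. Edges outside cycles may act through unknown polynomials with zero constant term and nonzero linear term. No genericity condition is needed. It follows that forecasts under interventions are identifiable. For linear models of bounded size with slow drift, we also give an estimator that is consistent at almost every state and requires neither Gaussianity nor stationarity.

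## 1. Introduction

Predicting the effect of an intervention requires a causal model, and the variables of that model are rarely all measured. An inflation index responds to unrecorded expectations and costs, which also respond to one another. An electrode records one population of neurons in a large recurrent circuit. How much of the hidden system can be learned from the part that is seen?

For fixed linear mechanisms the answer is limited. A hidden variable with one child can be absorbed into that child. A single observed variable therefore reveals nothing about the graph behind it, whether or not the noise is Gaussian.

Huang et al. (2019) proposed a state-space model in which causal strengths and noise variances drift independently. Their identifiability theorem concerns fully observed, linear, acyclic systems with constant noise variances. They left drifting variances open, and named hidden processes, nonlinear relations and instantaneous cycles as further goals.

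In this paper we show that drift reveals the hidden system itself. Each drifting edge modulates all the noise that passes through it, and the resulting fluctuations determine where the edge lies. The contributions are these.

- Section 3 extends the first-order model to arbitrary hidden variables, cycles, and polynomial links outside cycles.
- Section 4 proves that, under independent Gaussian autoregressive drift of all strengths and log variances, any nonempty set of observed series identifies the whole model on its ancestors.
- Section 5 gives a consistent estimator for slowly drifting linear models of bounded size, at almost every state.
- Section 6 derives the consequences for forecasting under interventions, and Section 7 shows what fails without the drift assumptions.

## 2. Motivation and Related Work

Methods that find relations among hidden variables usually require each of them to have several pure children (Silva et al., 2006; Xie et al., 2020). Adams et al. (2021) gave exact graphical conditions for linear acyclic models with non-Gaussian or heterogeneous noise.

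The closest general result is that of Dai et al. (2026). They characterize distributional equivalence in linear non-Gaussian models with arbitrary hidden variables and cycles. Their Proposition 1 shows that a model can be replaced by a smaller one unless every nonempty set of hidden variables has at least two children outside the set. Even then, the graph is in general determined only up to an equivalence class. Under the drift considered here, neither obstruction remains.

Changing variances have long been used to identify constant coefficients (Rigobon, 2003; Lewis, 2021). Geiger et al. (2015) identify effects among the observed components of a partially observed autoregression. Recent work on latent temporal processes allows general nonlinear observation maps but requires them to be invertible (Wang et al., 2026; Yamada et al., 2026). This excludes many hidden variables behind one series. In spirit, our theorem is closer to the reconstruction of a deterministic system from one coordinate (Takens, 1981), or of a neural network from its input-output map (Fefferman, 1994). Here the system is stochastic and no input is observed.

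The proof borrows three ideas.

- Reversibility lets discrete samples determine continuous-time dynamics (Hansen and Scheinkman, 1995).
- Quadratic variation acts as a further observation of a hidden state (Crisan et al., 2009).
- Families of functions closed under inner products of gradients define Riemannian submersions (see Mendes and Radeschi, 2020).

The new step is a rigidity result, Proposition S1, which says that iterated quadratic variations at one instant determine the causal graph.

## 3. Time-Varying Causal Models with Hidden Variables

Let $G=(V,E)$ be a finite directed graph without self-loops. The variables satisfy

$$
x_{i,t}=\sum_{j:\,j\to i} b_{ij,t}\,\varphi_{ij}(x_{j,t})+e^{h_{i,t}/2}\,\xi_{i,t},\qquad i\in V. \tag{1}
$$

We observe only $Y_t=(x_{o,t})_{o\in O}$, where $O\subseteq V$ is nonempty. Variables with no directed path to $O$ do not affect $Y$, so we delete them. Thus **every vertex is observed or is an ancestor of an observed vertex**. The size of $V$ is unknown.

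The *state* $Z_t=(b_t,h_t)$ has $d=|E|+|V|$ coordinates, which evolve by

$$
Z_{a,t}=\mu_a+\alpha_a(Z_{a,t-1}-\mu_a)+\epsilon_{a,t}. \tag{2}
$$

We make three assumptions.

- **(A1) Drift.** The $d$ processes in (2) are stationary and mutually independent. Each has $0<\alpha_a<1$ and i.i.d. centered Gaussian innovations of positive variance.
- **(A2) Links.** Each $\varphi_{ij}$ is a polynomial of the form $x+O(x^2)$. On edges that lie on a directed cycle, $\varphi_{ij}(x)=x$.
- **(A3) Noise.** The $\xi_{i,t}$ are independent of each other and of the state. The law of $\xi_{i,t}$ does not depend on $t$, has mean $0$ and variance $1$, and satisfies $\mathbb E e^{c|\xi_{i,t}|}<\infty$ for some $c>0$.

The links and noise laws are unknown, and Gaussian noise is allowed. Let $B_t=(b_{ij,t})$, with zeros on non-edges. Almost surely $I-B_t$ is invertible. Then (1) has a unique solution, found by solving the strongly connected components in topological order.

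Hidden variables have no intrinsic names or units. Take nonzero constants $H_i$, with $H_o=1$ for $o\in O$, and replace $x_i$ by $H_ix_i$. This *rescaling* acts by

$$
b_{ij}\mapsto \frac{H_i}{H_j}b_{ij},\qquad h_i\mapsto h_i+\log H_i^2,\qquad \varphi_{ij}\mapsto H_j\varphi_{ij}(\cdot/H_j),\qquad \xi_i\mapsto \operatorname{sign}(H_i)\,\xi_i, \tag{3}
$$

and leaves $Y$ unchanged. Two models are **equivalent** if they differ by a rescaling and a relabelling of the hidden variables.

## 4. Model Identifiability

Equivalence is the only ambiguity.

**Theorem 1.** *Let two models (1)–(2) satisfy (A1)–(A3), with every hidden variable an ancestor of an observed one. They may have different numbers of hidden variables. If their observed processes have the same law, then the models are equivalent.*

*In particular, even when $|O|=1$, the law of $Y$ determines the graph, the autoregressive parameters, the links and the noise laws, up to the names and units of the hidden variables.*

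The theorem has no exceptional set of parameters. For example, all edges may have mean zero and share one autoregression. Since $Y$ is ergodic, one infinite realization determines its law almost surely.

We outline the argument here. The supplementary material contains the full proofs.

*Proof sketch.*

1. Let $\Sigma(z)$ be the second moment of $Y_t$ given $Z_t=z$. By reversibility, the law of $Y$ determines the law of $\Sigma$ along a continuous-time interpolation of the state. It therefore determines the law of the quadratic variations of $\Sigma$, of their quadratic variations, and so on.
2. These quantities determine $\Sigma$ along certain straight lines in the state space. Along such a line, different noise sources grow at different exponential rates. This counts the sources and separates their contributions.
3. The first two derivatives of these contributions along further lines give one matrix for each variable, built from the parents of that variable.
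4. Because there are no self-loops, these matrices determine the graph and the state. The remaining parameters then follow. ∎

Taking $O=V$ gives identifiability with drifting noise variances, the case left open by Huang et al. (2019), for drift satisfying (A1).

Negative autoregressive coefficients can also be handled. If $0<|\alpha_a|<1$, then $(Y_{2t})$ satisfies (A1) with coefficients $\alpha_a^2$. Theorem 1 then identifies everything except possibly the signs of the $\alpha_a$.

## 5. Model Identification

The recovery of the graph uses only short-term fluctuations of the state. When the drift is slow, these can be estimated directly, and (A1) and (A3) can be weakened.

Consider (1) with linear links. For a large parameter $n$, suppose that

$$
Z_t=z+\frac1n\sum_{s=1}^t\beta_s+\frac1{\sqrt n}\sum_{s=1}^t\zeta_s+\frac{r_t}{\sqrt n},\qquad 1\le t\le n. \tag{4}
$$

Here $\beta_t,\zeta_t,r_t$ and $\xi_t$ are adapted to a filtration $(\mathcal F_t)$, and each of their moments is bounded uniformly in $t$ and $n$. We require

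$$
\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-1}]=\operatorname{diag}(w,v),\qquad \mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1},Z_t]=I. \tag{5}
$$

The unknown constants $w_{ij}>0$ and $v_i>0$ belong to $b_{ij}$ and $h_i$. If $I-B_t$ is singular, $Y_t$ may be defined arbitrarily.

The trend $\beta_t$ may be shared among mechanisms and may depend on past data. Equation (4) includes random walks. By the decomposition of Beveridge and Nelson (1981), it also includes autoregressions of any order with innovations of size $n^{-1/2}$, one characteristic root $1-O(1/n)$, and the other roots fixed and stable.

**Theorem 2.** *Fix a bound $q$ on $|V|$ and let $T=\lfloor n/\log n\rfloor$. There is an estimator $(\hat G,\hat z)$, depending only on $q$, $n$ and $Y_1,\dots,Y_T$, with the following property. Take any linear model with at most $q$ variables satisfying (4)–(5), with $z$ outside a Lebesgue-null set that depends only on $(G,O,w,v)$. Then, after relabelling and rescaling the hidden variables of the estimate,*

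$$
\mathbb P(\hat G=G)\to1\qquad\text{and}\qquad \hat z-Z_T\to0\ \text{ in probability},\qquad n\to\infty .
$$

The state moves by only $o_P(1)$ during this window. The estimator computes iterated realized covariances and fits a model to them. We make no claim that it is statistically or computationally efficient.

## 6. Forecasting under Interventions

The intervention $\mathrm{do}(x_{j,T+1}=c)$ replaces the $j$th equation of (1) at time $T+1$ by the constant $c$.

**Corollary 1.** *Under (A1)–(A3), for every $j\in O$, the law of $Y$ determines the conditional law of $Y_{T+1}$ under $\mathrm{do}(x_{j,T+1}=c)$, given $Y_1,\dots,Y_T$.*

*Proof.* The modified system has a unique solution almost surely, since its determinant is a polynomial in $b$ that equals $1$ at $b=0$. Relabelling and rescaling hidden variables changes no observed variable, before or after the intervention. Apply Theorem 1. ∎

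No instrument or adjustment set is needed, whatever the pattern of confounding and feedback.

In the setting of Theorem 2, the current total effect of $x_j$ on $x_i$ is $A_{ij}/A_{jj}$, where $A=(I-B_T)^{-1}$. For $i,j\in O$ this ratio is invariant under (3), so the plug-in estimate is consistent at almost every $z$.

## 7. The Role of the Assumptions

**One constant edge can hide the graph.** Consider the linear chain $u_2\to u_1\to x$, with only $x$ observed and a constant strength $b_1$ on $u_1\to x$. Writing $e_{i,t}$ for the noise terms,

$$
x_t=e_{0,t}+b_1e_{1,t}+b_1b_{2,t}e_{2,t}.
$$

The graph $u_1\to x\leftarrow u_2$ produces the same process.

**Constant variances can hide parameters.** Take $u_1\to x\leftarrow u_2$ with linear links and standard Gaussian noise terms. Given the state, $x_t$ has law $N(0,1+b_{1,t}^2+b_{2,t}^2)$. If the two strengths share their autoregressive coefficient and innovation variance, rotating their mean vector leaves the law of $x$ unchanged.

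**Some model of the drift is necessary.** If variances could follow arbitrary processes, any linear model with Gaussian noise and one observed series could be replaced by a single node with variance $\Sigma(Z_t)$.

## 8. Conclusion

When all causal strengths and log variances follow independent, persistent Gaussian first-order autoregressions, one observed series identifies its entire instantaneous causal ancestry. This holds with arbitrary hidden structure, linear feedback, and polynomial links as in (A2). We have not treated lagged effects, nonpolynomial links, or higher-order autoregressions outside the slow regime. It also remains open whether the hidden graph is always identifiable with constant variances, and how much data its recovery requires.

---

# Supplementary Material

## S1. Proof of Theorem 1

### S1.1 Notation

States $z=(b,h)$ range over $\mathcal U=\{\det(I-B)\neq0\}$. Put

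$$
\sigma_i=e^{h_i/2},\qquad D=\operatorname{diag}(\sigma_i),\qquad C=(I-B)^{-1}D.
$$

Write $C_l$ for row $l$ of $C$, $C_O$ for the submatrix of observed rows, and $c_i$ for column $i$ of $C_O$. Since $i$ has a path to $O$, the function $c_i$ is not identically zero. Primes always refer to a second model, and $\mathbf e_i$ is a standard basis vector.

**Conditional moments.** By (A2), the solution of (1) is a polynomial in the variables $\sigma_i\xi_i$. It has no constant term, and its linear part is $C\xi$. Its coefficients are rational in $b$, with no poles in $\mathcal U$.

Let $m(z)$ be the list of all moments of $Y_t$ given $Z_t=z$. Each is polynomial in $\sigma$ and rational in $b$. In particular,

$$
\Sigma(z)=\mathbb E[Y_tY_t^\top\mid Z_t=z]=\sum_{\nu\in\mathcal J}T_\nu(z),\qquad T_\nu(z)=e^{\nu\cdot h/2}R_\nu(b),
$$

where $\mathcal J\subset\mathbb N^V$ is finite and each $R_\nu$ is a nonzero rational matrix function. Moreover,

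$$
\textstyle\sum_i\nu_i\ge2\ \text{ for all }\nu\in\mathcal J,\qquad 2\mathbf e_i\in\mathcal J,\qquad T_{2\mathbf e_i}=c_ic_i^\top. \tag{S1}
$$

**Words and signatures.** Let $s_a^2$ be the stationary variance of $Z_{a,t}$. The sequence $Z_t$ is the restriction to integer times of a stationary Ornstein–Uhlenbeck process $Z(s)$. Its coordinate $a$ has infinitesimal variance $2s_a^2\log(1/\alpha_a)>0$. Call this number $w_{ij}$ for the coordinate $b_{ij}$ and $v_i$ for the coordinate $h_i$. Set $w_{ij}=0$ on non-edges. Define

$$
\Gamma(f,g)=\sum_{j\to i}w_{ij}\,\partial_{b_{ij}}f\,\partial_{b_{ij}}g+\sum_iv_i\,\partial_{h_i}f\,\partial_{h_i}g,\qquad
\nabla f=\big(w_{ij}\,\partial_{b_{ij}}f,\ v_i\,\partial_{h_i}f\big).
$$

Thus $\nabla$ is the gradient for the flat metric $\operatorname{diag}(w,v)^{-1}$.

The *words* of level $1$ are the entries of $\Sigma$. If $f$ and $g$ are words of level at most $k$, then $\Gamma(f,g)$ is a word of level at most $k+1$. A word is a formal expression, so it can be evaluated in any model with the same observed series. The **signature** $S(z)$ is the list of the values of all words at $z$.

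**Regular states.** Put

$$
\theta_i=\frac{v_i}{2}\,\partial_{h_i}\operatorname{tr}\Sigma=\frac{v_i}{4}\sum_{\nu\in\mathcal J}\nu_i\operatorname{tr}T_\nu. \tag{S2}
$$

The part of $\theta_i$ of degree two in $\sigma$ is $v_i|c_i|^2/2$, which is $\sigma_i^2$ times a nonzero function of $b$. Hence the functions $\theta_i$ are linearly independent on every nonempty open set.

Call $z\in\mathcal U$ **regular** if:

- (R1) the span of the differentials of the words at $z$ has the largest dimension attained on $\mathcal U$;
- (R2) every $T_\nu(z)$ is nonzero, and the numbers $\nu\cdot\theta(z)$, $\nu\in\mathcal J$, are distinct.

Both conditions are open. They fail only within the zero set of a nonzero rational function of $(b,\sigma)$. So almost every state is regular.

### S1.2 Two lemmas

**Lemma S1.** *The law of $Y$ determines the joint law of $(S(Z_0),m(Z_0))$.*

*Proof.* Let $p$ be the stationary density and $P_s$ the Ornstein–Uhlenbeck semigroup on $L^2(p)$. The operator $P_1$ is self-adjoint with spectrum in $[0,1]$, and $P_s=P_1^s$.

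For bounded measurable $f$, put $\tilde f(z)=\mathbb E[f(Y_t)\mid Z_t=z]$, and regard $\tilde f$ as a multiplication operator. Consider

$$
\big\langle 1,\ \tilde f_0P_{s_1}\tilde f_1P_{s_2}\cdots P_{s_r}\tilde f_r\,1\big\rangle. \tag{S3}
$$

For positive integers $s_i$, this equals $\mathbb E[f_0(Y_0)f_1(Y_{s_1})\cdots f_r(Y_{s_1+\dots+s_r})]$, so it is determined by the law of $Y$.

For real $s>0$, the function $\lambda^s$ is a uniform limit on $[0,1]$ of polynomials without constant term. These polynomials do not depend on the model. By the spectral theorem, (S3) is therefore determined for all real $s_i>0$. By strong continuity, it is determined for all $s_i\ge0$.

These numbers are all the mixed moments of the bounded variables $\tilde f(Z(s))$, so they determine their joint laws. Each entry of $m$ is a pointwise limit of functions $\tilde f$, with $f$ a truncated monomial. Hence the finite-dimensional laws of $m(Z(s))$ are determined.

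Now let $f,g$ be smooth on $\mathcal U$ and fix $s$. Let $\Delta_jf$ be the increment of $f(Z(\cdot))$ over $[s+(j-1)M^{-2},\,s+jM^{-2}]$. Almost surely $Z(s)\in\mathcal U$, and after time $s$ the process is a Brownian motion plus a continuously differentiable path. Taylor's formula and the law of large numbers give

$$
M\sum_{j=1}^M\Delta_jf\,\Delta_jg\ \longrightarrow\ \Gamma(f,g)(Z(s))\quad\text{in probability}.
$$

By induction on the level, the joint finite-dimensional laws of $m(Z(s))$ and of all words are determined. ∎

Next suppose that $z$ and $z'$ are regular states of two models and that $S(z)=S'(z')$. The Gram matrix of the gradients of any list of words is part of the signature. So a list has independent differentials at $z$ exactly when it does at $z'$. Choose a maximal such list $y=(y_1,\dots,y_r)$. Then $y$ and $y'$ are submersions near $z$ and $z'$.

Call states $z_1$ near $z$ and $z_1'$ near $z'$ *partners* if $y(z_1)=y'(z_1')$. Every state close to one base point has a partner close to the other.

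Call analytic functions $f$ near $z$ and $f'$ near $z'$ *matched* if they agree at all partners sufficiently close to the base points. Submersions have local analytic sections, so this is the same as $f=\bar f\circ y$ and $f'=\bar f\circ y'$ for one analytic function $\bar f$.

**Lemma S2.** *(a) On some neighborhood of $z$, all words are functions of $y$. Each word is matched with the same word of the second model.*

*(b) If $f,f'$ are matched and $\psi,\psi'$ are matched, then for all partners close to the base points and all small $s$,*

$$
f\big(z_1+s\nabla\psi(z_1)\big)=f'\big(z_1'+s\nabla'\psi'(z_1')\big).
$$

*Proof.* (a) By (R1), the differential of every word $f$ lies in the span of the $dy_a$ wherever these are independent. Take a coordinate box around $z$ whose first coordinates are $y$. On this box $f=\bar f\circ y$ with $\bar f$ analytic. Likewise $f'=\bar f'\circ y'$. The chain rule gives

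$$
(\partial_a\bar f)\circ y=\sum_{e=1}^r\big(\Gamma(y,y)^{-1}\big)_{ae}\,\Gamma(y_e,f).
$$

Iterating this identity expresses each derivative of $\bar f$ as a polynomial in words divided by a power of $\det\Gamma(y,y)$. The expression is the same in both models. Thus $\bar f$ and $\bar f'$ have the same Taylor series at $y(z)$, and they agree near that point.

(b) By (a), $\Gamma(y,y)=Q\circ y$ and $\Gamma'(y',y')=Q\circ y'$ for one positive definite matrix function $Q$. So $y$ and $y'$ are Riemannian submersions onto the same open set with metric $Q^{-1}$.

We use the following standard fact (O'Neill, 1967). Under a Riemannian submersion, a geodesic that starts orthogonal to a fibre projects to a geodesic.

The two lines in (b) are geodesics of the flat metrics. Their initial velocities are the horizontal lifts of the gradient of $\bar\psi$ at $y(z_1)$. They therefore project to the same geodesic. Evaluating $\bar f$ along it proves the claim. ∎

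### S1.3 The signature determines the graph

**Proposition S1.** *Let $z,z'$ be regular states of two models, with $S(z)=S'(z')$. Then, after relabelling hidden variables, $G'=G$ and $v'=v$. Moreover, there is a rescaling (3) that takes $z$ to $z'$ and satisfies $w'_{ij}=w_{ij}H_i^2/H_j^2$.*

The proof uses the drift only through the positive constants $w,v$. It has three phases.

*Proof.*

**Phase I: separating the noise sources.** Apply Lemma S2(b) to the entries of $\Sigma$, with $\psi=\operatorname{tr}\Sigma$. Along the line, $h$ moves with velocity $2\theta(z_1)$ and $b$ is affine in $s$. Hence

$$
\sum_{\nu\in\mathcal J}e^{s\,\nu\cdot\theta(z_1)}F_\nu(s)=\sum_{\nu'\in\mathcal J'}e^{s\,\nu'\cdot\theta'(z_1')}F'_{\nu'}(s),
$$

where each $F_\nu$ is rational in $s$ and $F_\nu(0)=T_\nu(z_1)\ne0$, and likewise in the second model.

Exponentials with distinct rates are linearly independent over the rational functions. By (R2), there is therefore a bijection $\pi:\mathcal J\to\mathcal J'$ with

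$$
\nu\cdot\theta(z_1)=\pi(\nu)\cdot\theta'(z_1'),\qquad T_\nu(z_1)=T'_{\pi(\nu)}(z_1'). \tag{S4}
$$

The ordering of the rates is locally constant, so one $\pi$ serves all partners close to the base points.

Suppose that $\sum_\nu a_\nu\nu=0$ for real numbers $a_\nu$. By (S4), $\big(\sum_\nu a_\nu\pi(\nu)\big)\cdot\theta'$ vanishes near $z'$. Since the $\theta'_i$ are linearly independent, $\sum_\nu a_\nu\pi(\nu)=0$. The converse holds by symmetry. Thus $\pi$ extends to a linear isomorphism $\mathbb R^V\to\mathbb R^{V'}$, and $|V|=|V'|$.

By (S1), the cones generated by $\mathcal J$ and $\mathcal J'$ are the nonnegative orthants. So $\pi$ maps coordinate rays to coordinate rays. Also $2\mathbf e_i$ is the shortest element of $\mathcal J$ on its ray, and the same holds in $\mathcal J'$. We may therefore identify $V'$ with $V$ so that $\pi$ is the identity. We do not yet know that this identification respects the observed vertices. Write $o'$ for the vertex of the second model that carries the observed series $o$.

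Equations (S2) and (S4) now give $v'=v$. They also give $c_ic_i^\top=c_i'c_i'^\top$ at all nearby partners. Since $c_i\neq0$ there, $c_i'=\pm c_i$ with a locally constant sign. Absorb this sign into $\sigma_i'$, so that from now on $\sigma_i'=\pm e^{h_i'/2}$. Then the entries of $C_O$ and $C'_{O'}$ are matched.

**Phase II: one matrix for each mechanism.** Define, at the base point,

$$
N_k=\sigma_k^{-2}\sum_lw_{kl}\,C_l^\top C_l,\qquad k\in V.
$$

We show that $N_k=N_k'$ for every $k$.

Choose a constant vector $\eta\in\mathbb R^O$ such that the row vector $\gamma=\eta^\top C_O$ has no zero entry at $z$. For $u\in\mathbb R^V$, take the matched function $\psi=\eta^\top C_Ou$. Its derivatives are

$$
\partial_{h_i}\psi=\tfrac12\gamma_iu_i,\qquad \partial_{b_{kl}}\psi=\frac{\gamma_k}{\sigma_k}\,C_lu.
$$

Let $\dot B$ be the $b$-component of $\nabla\psi(z)$, and put $K=D^{-1}\dot BC$. Row $k$ of $K$ is $\gamma_ku^\top N_k$. Since $(I-B-s\dot B)^{-1}D=C(I-sK)^{-1}$,

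$$
C_O(z+s\nabla\psi)=C_O\,(I-sK)^{-1}\operatorname{diag}\big(e^{s\,v_i\gamma_iu_i/4}\big).
$$

The factor $C_O$ and the diagonal factor are the same in both models. Apply Lemma S2(b), cancel the diagonal factor, and compare the coefficients of $s$ and $s^2$. This gives

$$
C_OK=C_OK',\qquad C_OK^2=C_OK'^2. \tag{S5}
$$

Put $W_k=\gamma_k(N_k-N_k')$, a symmetric matrix. The first identity in (S5) holds for all $u$, so

$$
\sum_kC_{ok}W_k=0\qquad\text{for all }o\in O. \tag{S6}
$$

The two identities together give $\gamma K(K-K')=0$. Here $\gamma K=u^\top N$, where $N=\sum_k\gamma_k^2N_k$. So the trilinear form

$$
\Phi(u_1,u_2,u_3)=\sum_k(Nu_1)_k\;u_2^\top W_ku_3
$$

vanishes whenever $u_1=u_2$. It is thus antisymmetric in its first two arguments and symmetric in its last two. Such a form is zero: applying the two swaps alternately, three times each, restores the arguments and changes the sign. Hence

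$$
\sum_ka_kW_k=0\qquad\text{for all }a\in\operatorname{range}N. \tag{S7}
$$

Now $N=C^\top\Lambda C$, where $\Lambda$ is diagonal with entries $\Lambda_{ll}=\sum_k\gamma_k^2w_{kl}/\sigma_k^2$. This entry is positive exactly when $l$ has a child. So the range of $N$ contains $C_l^\top$ for every vertex $l$ with a child. A vertex with no child is observed, and is covered by (S6).

The rows of $C$ span $\mathbb R^V$. Therefore (S6) and (S7) force $W_k=0$, that is, $N_k=N_k'$.

**Phase III: reading off the graph.** Let $\Omega_k$ be the diagonal matrix with entries $(\Omega_k)_{ll}=w_{kl}/\sigma_k^2$. For each observed series $o$, add a new index $o^*\notin V$ and put

$$
\Omega_{o^*}=\mathbf e_o\mathbf e_o^\top,\qquad \Omega'_{o^*}=\mathbf e_{o'}\mathbf e_{o'}^\top.
$$

One may think of $o^*$ as the instrument that records $o$. Phases I and II give $C^\top\Omega_kC=C'^\top\Omega_k'C'$ for all indices $k$, old and new.

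Let $\operatorname{ch}(l)=\{k:(\Omega_k)_{ll}\ne0\}$ be the set of children of $l$, instruments included. This set is nonempty and does not contain $l$. Define $\operatorname{ch}'$ in the same way.

Put $H=C'C^{-1}$. Then $H^{-\top}\Omega_k=\Omega_k'H$, which reads

$$
(H^{-1})_{lj}\,(\Omega_k)_{ll}=(\Omega_k')_{jj}\,H_{jl}\qquad\text{for all }j,l,k.
$$

If $H_{jl}\neq0$, choosing $k\in\operatorname{ch}'(j)$ shows that $(H^{-1})_{lj}\ne0$. Letting $k$ vary then gives

$$
H_{jl}\neq0\ \Longrightarrow\ \operatorname{ch}'(j)=\operatorname{ch}(l). \tag{S8}
$$

Fix $j,l$ with $H_{jl}\neq0$. Since $C^{-1}=C'^{-1}H$,

$$
(C^{-1})_{jl}=\frac1{\sigma_j'}\Big(H_{jl}-\sum_{i\ne j}b'_{ji}H_{il}\Big).
$$

If $H_{il}\ne0$, then (S8) gives $\operatorname{ch}'(i)=\operatorname{ch}(l)=\operatorname{ch}'(j)$. This set does not contain $j$, so $b'_{ji}=0$. The sum therefore vanishes, and $(C^{-1})_{jl}=H_{jl}/\sigma_j'\neq0$.

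On the other hand, $C^{-1}=D^{-1}(I-B)$, so either $j=l$ or $j\in\operatorname{ch}(l)$. The second case is impossible, because $\operatorname{ch}(l)=\operatorname{ch}'(j)$. Hence $H$ is diagonal, with entries $H_l=\sigma_l'/\sigma_l$.

By (S8), $\operatorname{ch}'(l)=\operatorname{ch}(l)$ for every $l$. Thus $G'=G$ and $o'=o$. The equality of the observed rows gives $H_o=1$. Finally, $C'=HC$ and $D'=HD$ give $B'=HBH^{-1}$, and $\Omega_k=H\Omega_k'H$ gives $w'_{kl}=w_{kl}H_k^2/H_l^2$. ∎

Let $\mathfrak G$ be the group of maps of the state space induced by relabellings and rescalings that preserve $(G,O,w,v)$. Once the relabelling is chosen, preserving $w$ fixes $H_i^2/H_j^2$ on every edge. Since $H_o=1$ and every vertex has a path to $O$, each $H_i$ is fixed up to sign. So $\mathfrak G$ is a finite group of affine maps. In particular, it preserves Lebesgue measure.

### S1.4 Completion of the proof

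*Proof of Theorem 1.* By Lemma S1, the pairs $(S(Z_0),m(Z_0))$ and $(S'(Z_0'),m'(Z_0'))$ have the same law. Couple $Z_0$ and $Z_0'$ so that these pairs are almost surely equal, by drawing the two states independently given the common value. Both states are almost surely regular.

**The graph.** Apply Proposition S1 to one realization. It shows that the graphs agree. After replacing the second model by an equivalent one, we may assume that the models share $(G,O,w,v)$. Now repeat the coupling. Proposition S1 gives $Z_0'\in\mathfrak GZ_0$ almost surely.

**The autoregressive parameters.** Let $\tau$ be uniform on $\mathfrak G$ and independent of both states. Then $(\tau^{-1}Z_0,\,m(Z_0))$ and $(\tau^{-1}Z_0',\,m'(Z_0'))$ have the same law. Disintegrating over the first component gives, for almost every $z$,

$$
\sum_{\tau\in\mathfrak G}p(\tau z)\,\delta_{m(\tau z)}=\sum_{\tau\in\mathfrak G}p'(\tau z)\,\delta_{m'(\tau z)}.
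$$

The finitely many maps $m\circ\tau$ and $m'\circ\tau$ have entries rational in $(b,\sigma)$. Outside a null set, two of them agree at $z$ only if they agree identically. Comparing the masses at $m(z)$ therefore yields

$$
\sum_{\tau:\ m\circ\tau=m}p\circ\tau=\sum_{\tau:\ m'\circ\tau=m}p'\circ\tau.
$$

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and $p$ occurs on the left. So some $\tau$ satisfies both $p'\circ\tau=p$ and $m'\circ\tau=m$.

Passing once more to an equivalent model, we have $p'=p$ and $m'=m$. The means $\mu_a$ and the variances $s_a^2$ now agree. So do the infinitesimal variances $2s_a^2\log(1/\alpha_a)$. Hence the $\alpha_a$ and the innovation variances agree.

**The noise laws.** Fix $l\in V$ and an observed $o$ that $l$ can reach. In $\mathbb E[x_o^k\mid z]$, the coefficient of $\sigma_l^k$ is

$$
\big((I-B)^{-1}\big)_{ol}^{\,k}\ \mathbb E\xi_l^k.
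$$

The first factor is not identically zero. So $\xi_l$ and $\xi_l'$ have the same moments, and by (A3) the same law.

**The links.** Links on cycles are fixed by (A2). Let $l\to i$ lie on no cycle. Extend it to a simple directed path that ends at some $o\in O$, and let $L$ be the length of this path.

Set the strengths on the path to $\varepsilon$ and all other strengths to $0$. Set $\sigma_j=0$ for $j\ne l$, which is allowed because $m=m'$ is a polynomial identity in $\sigma$. As $\varepsilon\to0$, the polynomial $\varepsilon^{-L}x_o$ converges coefficientwise to $\varphi_{il}(\sigma_l\xi_l)$. Hence

$$
\mathbb E\big[\varphi_{il}(\sigma_l\xi_l)^k\big]=\mathbb E\big[\varphi'_{il}(\sigma_l\xi_l)^k\big]\qquad\text{for all }k\text{ and }\sigma_l.
$$

Suppose that the two links first differ in degree $r$, by a coefficient $\delta\ne0$. Choose $k\in\{1,2\}$ with $k+r-1$ even. The coefficients of $\sigma_l^{k+r-1}$ on the two sides then differ by $k\delta\,\mathbb E\xi_l^{k+r-1}\ne0$, a contradiction. So the links agree, and the models are equivalent. ∎

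## S2. Proof of Theorem 2

Define words and regular states using the constants $w,v$ of (5). With linear links, $\Sigma=C_OC_O^\top$, so these notions depend only on $(G,O,w,v)$. We prove the theorem for every regular $z$.

**Phase I: estimating the words.** Write $\|\cdot\|_p$ for the $L^p$ norm. By (4) and Burkholder's inequality,

$$
\|Z_t-Z_s\|_p=O\big(\sqrt{(t-s)/n}\big)\qquad\text{for }1\le s<t\le n. \tag{S9}
$$

Doob's inequality, with a union bound for $r_t$, gives $\max_{t\le T}|Z_t-z|=O_P((\log n)^{-1/2})$.

We may therefore replace $C_O$ by a smooth, compactly supported function that agrees with it near $z$. This changes the data only on an event of vanishing probability. All words then have bounded derivatives of every order.

Let $\varepsilon_k=n^{-4^{-k}}$. We claim that each word $f$ of level at most $k$ has an estimate $\hat f_t$ with

$$
\|\hat f_t-f(Z_t)\|_p=O(\varepsilon_k)\qquad\text{for every }p<\infty. \tag{S10}
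$$

The estimate uses the last $O(n\varepsilon_k^2)$ observations, and its formula does not depend on the model. The bound is uniform over those $t\le T$ for which these observations exist.

For $k=1$, average $Y_sY_s^\top$ over the last $\lceil\sqrt n\rceil$ times. By (5), the terms $Y_sY_s^\top-\Sigma(Z_s)$ are martingale differences, so their average is $O(n^{-1/4})$ in $L^p$. By (S9), $\Sigma(Z_s)$ varies by the same order over the window.

For the induction step, put $L=\lceil n\varepsilon_k\rceil$, $\lambda=L/n$ and $M=\lceil\varepsilon_k^{-1/2}\rceil$. Let $t_j=t-(M-j)L$, and estimate $\Gamma(f,g)(Z_t)$ by

$$
\frac1{M\lambda}\sum_{j=1}^M\big(\hat f_{t_j}-\hat f_{t_{j-1}}\big)\big(\hat g_{t_j}-\hat g_{t_{j-1}}\big).
$$

By (S9), (S10) and Taylor's formula, in every $L^p$,

$$
\hat f_{t_j}-\hat f_{t_{j-1}}=df(Z_{t_{j-1}})\cdot n^{-1/2}\!\!\sum_{t_{j-1}<s\le t_j}\!\!\zeta_s+O(\lambda).
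$$

By (5), the $j$th product is therefore the sum of $\lambda\,\Gamma(f,g)(Z_{t_{j-1}})$, a martingale difference of size $O(\lambda)$, and an error $O(\lambda^{3/2})$. The total estimation error is

$$
O\big((M\lambda)^{1/2}+M^{-1/2}+\lambda^{1/2}\big)=O(\varepsilon_k^{1/4})=O(\varepsilon_{k+1}).
$$

The window has length $ML+O(n\varepsilon_k^2)=O(n\varepsilon_{k+1}^2)$. This proves the claim. For fixed $k$, the window length is $o(T)$.

**Phase II: fitting a model.** First, the dimension in (R1) equals $d$. Indeed, by Lemma S2(a), nearby states in one fibre of $y$ have the same signature. By Proposition S1, they lie in one orbit of the finite group $\mathfrak G$. So the local fibres of the submersion $y$ are finite, and $y$ has $d$ components.

It follows that regularity is an open condition jointly in $(w,v,z)$. Let $\Theta$ be the set of tuples $\vartheta=(G,w,v,z)$ with $|V|\le q$ and $z$ regular. It is a finite disjoint union of open subsets of Euclidean spaces. Choose a continuous function $\rho:\Theta\to[0,\infty)$ with compact sublevel sets.

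Each word is a polynomial in $w,v,b,e^h$ and $1/\det(I-B)$. For a pair of graphs, consider the ideal generated by all the differences $f(\vartheta)-f'(\vartheta')$. By Hilbert's basis theorem, finitely many of these differences generate it. There are finitely many pairs of graphs. So there is a level $k_0$, depending only on $q$ and $|O|$, such that agreement of the words up to level $k_0$ implies agreement of the signatures.

Let $S_0(\vartheta)$ be the vector of these words, and let $\hat S_0$ be its estimate at time $T$ from Phase I. Let $\hat\vartheta$ be a measurable minimizer over $\Theta$ of

$$
|S_0(\vartheta)-\hat S_0|+(\log n)^{-1/4}\rho(\vartheta).
$$

The true tuple $\vartheta_0$ satisfies $|S_0(\vartheta_0)-\hat S_0|=O_P((\log n)^{-1/2})$. Comparing the objective at $\hat\vartheta$ and $\vartheta_0$ gives

$$
\rho(\hat\vartheta)\le\rho(\vartheta_0)+o_P(1),\qquad S_0(\hat\vartheta)\to S_0(\vartheta_0)\ \text{ in probability}.
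$$

Hence $\hat\vartheta$ approaches, in probability, the compact set

$$
\{\vartheta:\ S_0(\vartheta)=S_0(\vartheta_0),\ \rho(\vartheta)\le\rho(\vartheta_0)+1\}.
$$

By Proposition S1, each point of this set is a relabelling and rescaling of $\vartheta_0$. On this set the scale factors are bounded away from zero and infinity. Undoing the transformation of a nearest point gives $\hat G=G$ with probability tending to one, and $\hat z\to z$ in probability. Since $Z_T\to z$ in probability, the theorem follows. ∎
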